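\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\kf}[2]{\lVert #1\rVert_{(#2)}}
\newcommand{\hs}[1]{\lVert #1\rVert_{2}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{A short proof of simultaneous decoding for memoryless
classical-quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Codes for the quantum interference channel are built from simultaneous
decoders for multiple access channels. We give an elementary proof of the
two-sender simultaneous decoding theorem of Savov, Fawzi, Wilde, Sen and
Hayden in its original setting: memoryless channels with finite classical
inputs and a finite-dimensional quantum output, independent random codebooks,
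and blocklength tending to infinity. The decoder comes from Gram--Schmidt
orthogonalization, and its analysis consists of a dimension count and one
variance estimate. The Hayashi--Nagaoka inequality, sandwiched typical
projectors and tilted subspaces are not needed. Repeating the same estimate
proves the theorem for any fixed number of senders, a result first obtained
by Sen. This recovers the achievability of the strong interference and
Han--Kobayashi regions for interference channels of the same kind.
\end{abstract}

\section{Introduction}

When two transmissions interfere, each receiver may gain by decoding some or
all of the unwanted signal. The same codebooks must then serve both
receivers, so they cannot be tailored to the decoding order that one of them
prefers. One therefore wants a \emph{simultaneous decoder}: a measurement
that recovers all the messages from ordinary independent random codebooks, at
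every rate that their distributions allow. For classical channels a joint
typicality test does this \cite{EGK}. For quantum outputs, the projectors
that would make up such a test need not commute.

Winter determined the capacity region of the classical-quantum multiple
access channel by successive decoding and time-sharing \cite{Winter}. Savov
\emph{et al.} proved that a simultaneous decoder exists for two senders and
conjectured the same for three \cite{SFWSH,FHSSW}. Sen gave a different
two-sender proof \cite{Sen11}, and later settled the problem for any number
of senders by tilting subspaces inside a larger Hilbert space \cite{Sen18}.
Wilde has recently given a more elementary version of that argument
\cite{Wilde26}.

All these simultaneous decoders are analyzed by sorting the wrong message
tuples according to which of their entries are wrong. This produces several
noncommuting tests, and the work lies in making them cooperate. In this paper
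we avoid that step. We collect the competitors of one sender's message into a
single subspace, and use only two facts about it: its dimension is small, and
it does not depend on the codeword that this sender transmitted. What remains
is a question about the eigenvalues of one averaged state, which a variance
estimate answers.

Section~\ref{sec:summary} describes the results and their relation to earlier
proofs, and Section~\ref{sec:prelim} fixes notation. The decoding theorems
are proved in Section~\ref{sec:mac} and applied to interference channels in
Section~\ref{sec:qic}. Section~\ref{sec:discussion} discusses the limits of
the method.

\section{Summary of results}
\label{sec:summary}

Throughout, channels are memoryless, inputs are classical and finite, and
outputs are finite-dimensional. Our main contribution is a new proof of the
two-sender simultaneous decoding theorem \cite[Theorem~2]{SFWSH}, stated
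below as Theorem~\ref{thm:two}. The same argument handles any fixed number of
senders, with coded time-sharing (Theorem~\ref{thm:k}). Two inner bounds for
the interference channel follow (Corollaries~\ref{cor:strong}
and~\ref{cor:hk}). All four statements are known
\cite{SFWSH,Sen11,Sen18}; what is new is the proof.

The proof in \cite{SFWSH} builds a square-root measurement from three nested
typical projectors and smooths the output with a fourth. It then needs the
Hayashi--Nagaoka inequality \cite{HN}, the gentle operator lemma, and a
separate argument for each of three error events. The proof in \cite{Sen11}
uses a smoothing lemma, the canonical decomposition of a pair of subspaces,
and a union bound for exponentially many successive projections. The proof in
\cite{Wilde26} combines auxiliary label registers, a Gram matrix estimate,
Cheng's trace inequality \cite{Cheng} and the quantum Stein lemma. Ours uses
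the law of large numbers (Lemma~\ref{lem:typ}), the variance of a sample mean
(Lemma~\ref{lem:avg}), and the triangle and Cauchy--Schwarz inequalities. It
assumes no coding theorem, even for one sender.

Several ingredients have precedents. Farkas \cite{Farkas} decoded
single-sender and finite compound channels by orthogonalizing spans of
typical subspaces, and Gram--Schmidt measurements also appear in multiple
hypothesis testing \cite{NS,Li}. Decoding one message while letting the
others range over their codebooks is the classical idea of nonunique decoding
\cite{EGK}. Separating mean from fluctuation one sender at a time is close to
the telescoping method that Colomer and Winter \cite{CW} and Cheng, Gao and
Berta \cite{CGB} developed for decoupling and convex splitting. The step that
merges the measurements is a weak form of \cite[Lemma~3]{Sen11}. The
observation added here is that, through Lemma~\ref{lem:avg}, these
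ingredients reach the whole rate region.

\section{Preliminaries}
\label{sec:prelim}

\subsubsection{Notation}

We write $[M]=\{1,\dots,M\}$ and take logarithms to base two. The
Hilbert--Schmidt norm is $\hs{A}=(\Tr A^\dagger A)^{1/2}$. For $A\geq0$ and a
positive integer $L$, the Ky Fan norm $\kf{A}{L}$ is the sum of the $L$
largest eigenvalues of $A$, or of all of them if there are fewer than $L$.
Equivalently,
\begin{equation}
\kf{A}{L}=\max_F\ \Tr FA,
\label{eq:kyfan}
\end{equation}
where $F$ ranges over projectors of rank at most $L$. Indeed, in an
eigenbasis of $A$ the diagonal entries of such an $F$ lie in $[0,1]$ and sum
to at most $L$.

An ensemble $\{p_X(x),\rho_x\}$ has conditional entropy
$H(B|X)=\sum_xp_X(x)H(\rho_x)$, where $H$ is the von Neumann entropy. For a
sequence $x^n$, the state $\rho_{x^n}$ is the tensor product of the states of
its letters. We need only the following standard form of typicality
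\cite{Schumacher}, which is proved in the Appendix. The variable $X$ may be
constant.

\begin{lemma}
\label{lem:typ}
Let $X^n$ be i.i.d.\ with law $p_X$, and let $L_n$ be positive integers with
$\frac1n\log L_n\to r$. Then
\[
\EE\kf{\rho_{X^n}}{L_n}\longrightarrow
\begin{cases}
1&\text{if }r>H(B|X),\\
0&\text{if }r<H(B|X).
\end{cases}
\]
\end{lemma}

\subsubsection{Definitions}

We consider two kinds of channel.

\begin{definition}
A classical-quantum \emph{multiple access channel} with $k$ senders assigns a
state $\rho^B_{x_1,\dots,x_k}$ to each tuple of input letters. A
classical-quantum \emph{interference channel} assigns a state
$\rho^{B_1B_2}_{x_1,x_2}$ to each pair of input letters, and Receiver~$j$
holds $B_j$.
\end{definition}

\subsubsection{Information processing task}

Sender~$i$ encodes a uniform message $m_i\in[M_i]$ as a codeword
$x_i^n(m_i)$, and the messages are independent. Let $\rho_m$ be the output of
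$n$ uses of a multiple access channel when the message tuple is $m$. A
decoder is a POVM $\{\Lambda_m\}$, which may depend on the codebooks. Its
average error probability is
\[
\overline p_e=\frac{1}{M_1\cdots M_k}\sum_m\Tr (I-\Lambda_m)\rho_m .
\]
On an interference channel, Receiver~$j$ measures $B_j^n$ to find $m_j$, and
an error occurs if either receiver is wrong. Rates $R_i$ are
\emph{achievable} if, for every $\delta>0$, there are codes with
$\liminf_n\frac1n\log M_i\geq R_i-\delta$ and vanishing average error.

\section{Decoding for quantum multiple access channels}
\label{sec:mac}

Fix a two-sender channel and input distributions $p_{X_1}$, $p_{X_2}$.
Information quantities refer to the state
\[
\sum_{x_1,x_2}p_{X_1}(x_1)p_{X_2}(x_2)\,
\proj{x_1,x_2}\otimes\rho^B_{x_1,x_2}.
\]
The rates of interest form the pentagon
\begin{align}
R_1&\leq I(X_1;B|X_2),\label{eq:r1}\\
R_2&\leq I(X_2;B|X_1),\label{eq:r2}\\
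R_1+R_2&\leq I(X_1X_2;B).\label{eq:r12}
\end{align}
We denote the averaged outputs by $\bar\rho_{x_1}=\EE\rho_{x_1,X_2}$,
$\bar\rho_{x_2}=\EE\rho_{X_1,x_2}$ and $\bar\rho=\EE\rho_{X_1,X_2}$.

\subsection{Averaging over a codebook}

A successive decoder that begins with $m_1$ treats the second input as an
unknown sequence drawn from $p_{X_2}^n$, which limits $R_1$ to $I(X_1;B)$.
But the receiver knows that this input is one of only $M_2$ codewords. To use
that knowledge we must control an average over a codebook in place of an
expectation.

\begin{lemma}
\label{lem:avg}
Let $\sigma_1,\dots,\sigma_M$ be independent copies of a random state
$\sigma$ taking finitely many values, and let
$\hat\sigma=\frac1M\sum_j\sigma_j$. For every positive integer $L$,
\[
\EE\kf{\hat\sigma}{ML}\leq\kf{\EE\sigma}{ML}+2\sqrt{\EE\kf{\sigma}{L}} .
\]
\end{lemma}

\begin{proof}
Put $a=\EE\kf{\sigma}{L}\leq1$. Obtain $\tau$ from $\sigma$ by setting its
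$L$ largest eigenvalues to zero, with ties broken by a fixed rule. Then
$0\leq\tau\leq\sigma$ and $\EE\Tr(\sigma-\tau)=a$. No eigenvalue of $\tau$
exceeds $\kf{\sigma}{L}/L$, so $\EE\Tr\tau^2\leq a/L$. Define $\tau_j$ from
$\sigma_j$ in the same way, and let $\hat\tau=\frac1M\sum_j\tau_j$. Variances
of independent terms add, so
\begin{equation}
\EE\hs{\hat\tau-\EE\tau}^2\leq\frac{\EE\Tr\tau^2}{M}\leq\frac{a}{ML}.
\label{eq:var}
\end{equation}
Now write $\hat\sigma=\EE\tau+(\hat\sigma-\hat\tau)+(\hat\tau-\EE\tau)$. For
every projector $F$ of rank at most $ML$,
\[
\Tr F\hat\sigma\leq\kf{\EE\sigma}{ML}+\Tr(\hat\sigma-\hat\tau)
+\sqrt{ML}\,\hs{\hat\tau-\EE\tau}.
\]
The three terms come from $\EE\tau\leq\EE\sigma$, from
$\hat\sigma-\hat\tau\geq0$, and from Cauchy--Schwarz. Maximize over $F$ and
take expectations. By \eqref{eq:var}, the last two terms contribute at most
$a+\sqrt a\leq2\sqrt a$.
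\end{proof}

\subsection{Quantum simultaneous decoding}

\begin{theorem}[Two senders]
\label{thm:two}
Let $R_1,R_2$ satisfy \eqref{eq:r1}--\eqref{eq:r12}. Let $\delta>0$ and
$M_i=\lfloor2^{n(R_i-\delta)}\rfloor$, where $\delta\leq R_i$ so that the
message sets are nonempty. Draw all codewords $X_i^n(m_i)$ independently,
those of Sender~$i$ from $p_{X_i}^n$. Then there are decoding POVMs
$\{\Lambda_{m_1,m_2}\}$ with $\EE\,\overline p_e\to0$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $d=\lceil2^{n(H(B|X_1X_2)+\delta/2)}\rceil$. By
\eqref{eq:r1}--\eqref{eq:r12}, the numbers $M_1d$, $M_2d$ and $M_1M_2d$ grow
at exponential rates strictly below $H(B|X_2)$, $H(B|X_1)$ and $H(B)$
respectively. Lemma~\ref{lem:typ} gives
\begin{equation}
\begin{aligned}
\EE\kf{\rho_{X_1^n,X_2^n}}{d}&\to1,&
\EE\kf{\bar\rho_{X_2^n}}{M_1d}&\to0,\\
\kf{\bar\rho^{\otimes n}}{M_1M_2d}&\to0,&
\EE\kf{\bar\rho_{X_1^n}}{M_2d}&\to0.
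\end{aligned}
\label{eq:limits}
\end{equation}

\emph{A measurement for $m_1$.} Let $P_{m_1,m_2}$ be a projector of rank at
most $d$ that attains \eqref{eq:kyfan} for $\rho_{m_1,m_2}$, chosen as a
function of that state. For $0\leq j<M_1$, let $F_j$ project onto the span of
the ranges of all $P_{m_1,m_2}$ with $m_1\leq j$ and $m_2\in[M_2]$. Put
$F_{M_1}=I$. Since $0=F_0\leq F_1\leq\dots\leq F_{M_1}=I$, the differences
\[
A^{(1)}_j=F_j-F_{j-1},\qquad j\in[M_1],
\]
form a projective measurement. Since $F_{m_1}\geq P_{m_1,m_2}$,
\begin{equation}
I-A^{(1)}_{m_1}\leq(I-P_{m_1,m_2})+F_{m_1-1}.
\label{eq:flag}
\end{equation}

\emph{Its error probability.} Let $e_1$ be the mean of
$\Tr(I-A^{(1)}_{m_1})\rho_{m_1,m_2}$ over messages and codebooks. The
projector $F_{m_1-1}$ is determined by codewords other than $X_1^n(m_1)$.
Averaging $\Tr F_{m_1-1}\rho_{m_1,m_2}$ over that codeword and over $m_2$
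therefore gives $\Tr F_{m_1-1}\omega$, where
\[
\omega=\frac1{M_2}\sum_{m_2}\bar\rho_{X_2^n(m_2)}.
\]
The rank of $F_{m_1-1}$ is at most $M_1M_2d$, so \eqref{eq:flag} and
\eqref{eq:kyfan} yield
\begin{equation}
e_1\leq1-\EE\kf{\rho_{X_1^n,X_2^n}}{d}+\EE\kf{\omega}{M_1M_2d}.
\label{eq:e1}
\end{equation}
By Lemma~\ref{lem:avg} with $M=M_2$ and $L=M_1d$,
\[
\EE\kf{\omega}{M_1M_2d}\leq\kf{\bar\rho^{\otimes n}}{M_1M_2d}
+2\sqrt{\EE\kf{\bar\rho_{X_2^n}}{M_1d}}.
\]
Hence $e_1\to0$ by \eqref{eq:limits}. Exchanging the senders gives a
projective measurement $\{A^{(2)}_{m_2}\}$ with mean error $e_2\to0$.

\emph{The joint POVM.} For $m=(m_1,m_2)$ put
$K_m=A^{(2)}_{m_2}A^{(1)}_{m_1}$ and $\Lambda_m=K_m^\dagger K_m$. Summing
over $m_2$ and then $m_1$ shows that $\sum_m\Lambda_m=I$. Let
$v=\sqrt{\rho_m}$, so that $\hs{v}=1$. From $1-t^2\leq2(1-t)$ and
$I-K_m=A^{(2)}_{m_2}(I-A^{(1)}_{m_1})+(I-A^{(2)}_{m_2})$ we get
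\begin{align}
\Tr(I-\Lambda_m)\rho_m&=1-\hs{K_mv}^2\leq2\hs{(I-K_m)v}\nonumber\\
&\leq2\sum_i\hs{(I-A^{(i)}_{m_i})v}.
\label{eq:merge}
\end{align}
The square of the $i$th norm in this sum has mean $e_i$. Thus
$\EE\,\overline p_e\leq2\sqrt{e_1}+2\sqrt{e_2}\to0$.
\end{proof}

In contrast with successive decoding, neither of the two measurements uses
the outcome of the other, and each works on the whole pentagon.

The conclusion also passes to the usual square-root measurement
$\{G^{-1/2}\rho_mG^{-1/2}\}$, where $G=\sum_m\rho_m$ is inverted on its
support. Barnum and Knill \cite{BK} showed that its average success
probability is at least the square of that of any POVM. Its error is
therefore at most twice ours. We do not use this fact below.

\subsection{Any number of senders}

Each further sender costs one more round of Lemma~\ref{lem:avg}. For the
applications we include a finite time-sharing variable $Q$, known to all
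parties, and allow the output $\rho^B_{q,x_1,\dots,x_k}$ to depend on it.
Information quantities now refer to the input distribution
$p_Q\prod_ip_{X_i|Q}$. For $S\subseteq[k]$ we write $X_S=(X_i)_{i\in S}$ and
$S^c=[k]\setminus S$.

\begin{theorem}[$k$ senders]
\label{thm:k}
Fix $k$, and let $R_1,\dots,R_k\geq0$ satisfy
\begin{equation}
\sum_{i\in S}R_i\leq I(X_S;B|X_{S^c}Q),
\qquad\emptyset\neq S\subseteq[k].
\label{eq:rk}
\end{equation}
Let $\delta>0$ and $M_i=\max\{1,\lfloor2^{n(R_i-\delta)}\rfloor\}$. Draw
$Q^n$ from $p_Q^n$. Given $Q^n$, draw all codewords independently, those of
Sender~$i$ from $p^n_{X_i|Q}(\cdot|Q^n)$. Then there are decoding POVMs,
depending on $Q^n$ and the codebooks, with $\EE\,\overline p_e\to0$ as
$n\to\infty$.
\end{theorem}

\begin{proof}
A sender with $R_i<\delta$ has a single codeword, which we absorb into $Q^n$.
This leaves \eqref{eq:rk} unchanged for sets of the remaining senders, so we
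may assume $R_i\geq\delta$ for all $i$. Put
\[
d=\lceil2^{n(H(B|X_{[k]}Q)+\delta/2)}\rceil,\qquad
D_S=d\prod_{i\notin S}M_i .
\]

For disjoint $S,T\subseteq[k]$, let $\omega_{S,T}$ be the average output,
given $Q^n$ and the codebooks, when the senders act independently as follows:
\begin{itemize}
\item a sender in $S$ transmits her first codeword;
\item a sender in $T$ transmits a uniformly chosen word of her codebook;
\item any other Sender~$i$ transmits a fresh sequence drawn from
$p^n_{X_i|Q}(\cdot|Q^n)$.
\end{itemize}
Let $a(S,T)=\EE\kf{\omega_{S,T}}{D_S}$. We claim that
\begin{equation}
a(S,T)\to0\quad\text{whenever }S\cup T\neq[k].
\label{eq:claim}
\end{equation}

Suppose first that $T=\emptyset$. By \eqref{eq:rk} for the nonempty set
$S^c$, the exponential rate of $D_S$ is at most $H(B|X_SQ)-\delta/2$. So
\eqref{eq:claim} is Lemma~\ref{lem:typ} for the variable $(X_S,Q)$.

Next let $j\notin S\cup T$, and condition on $Q^n$ and on all codebooks but
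the $j$th. Then $\omega_{S,T\cup\{j\}}$ is the average of $M_j$ independent
copies of $\omega_{S\cup\{j\},T}$, whose conditional mean is $\omega_{S,T}$.
Since $D_S=M_jD_{S\cup\{j\}}$, Lemma~\ref{lem:avg} and the concavity of the
square root give
\[
a(S,T\cup\{j\})\leq a(S,T)+2\sqrt{a(S\cup\{j\},T)} .
\]
This proves \eqref{eq:claim} by induction on $|T|$.

Construct $\{A^{(i)}_j\}$ as in Theorem~\ref{thm:two}, from the spans of the
ranges of the $P_m$ with $m_i\leq j$. The average of $\rho_m$ over
$X_i^n(m_i)$ and over the other messages is
$\omega_{\emptyset,[k]\setminus\{i\}}$. Hence \eqref{eq:e1} becomes
\[
e_i\leq1-a([k],\emptyset)+a(\emptyset,[k]\setminus\{i\}).
\]
Here $a([k],\emptyset)\to1$ by Lemma~\ref{lem:typ}, so $e_i\to0$ by
\eqref{eq:claim}. Finally take $K_m=A^{(k)}_{m_k}\cdots A^{(1)}_{m_1}$ and
the POVM $\Lambda_m=K_m^\dagger K_m$. The identity
\[
I-K_m=\sum_iA^{(k)}_{m_k}\cdots A^{(i+1)}_{m_{i+1}}(I-A^{(i)}_{m_i})
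\]
gives \eqref{eq:merge} again, and so
$\EE\,\overline p_e\leq2\sum_i\sqrt{e_i}\to0$.
\end{proof}

The case $k=3$ is the statement conjectured in \cite[Conjecture~3]{SFWSH},
with the necessary understanding that the codebook distributions are matched
to the rates. A constant $Q$ gives the rate polytope of each product
distribution. A general $Q$ gives the convex hull of these polytopes, which
is the capacity region \cite{Winter}.

\section{Quantum interference channels}
\label{sec:qic}

We now apply Theorem~\ref{thm:k} at both receivers of an interference
channel, with the same random codebooks. If $\Lambda$ and $\Gamma$ are the
POVM elements for correct decoding at the two receivers, then
\[
I-\Lambda\otimes\Gamma\leq(I-\Lambda)\otimes I+I\otimes(I-\Gamma).
\]
So it suffices to make each receiver's expected error vanish. Some choice of
$Q^n$ and the codebooks then has vanishing total error.

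\subsection{Rates achievable by decoding both messages}

\begin{corollary}
\label{cor:strong}
For any distribution $p_Qp_{X_1|Q}p_{X_2|Q}$, nonnegative rates are
achievable if, for both $j=1$ and $j=2$,
\begin{align*}
R_1&\leq I(X_1;B_j|X_2Q),\\
R_2&\leq I(X_2;B_j|X_1Q),\\
R_1+R_2&\leq I(X_1X_2;B_j|Q).
\end{align*}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:k} for the channel $\rho^{B_j}_{x_1,x_2}$, Receiver~$j$
can decode both messages. He keeps $m_j$.
\end{proof}

The interference is called \emph{strong} if
\begin{align*}
I(X_1;B_1|X_2)&\leq I(X_1;B_2|X_2),\\
I(X_2;B_2|X_1)&\leq I(X_2;B_1|X_1)
\end{align*}
for all product distributions. In that case the bound on $R_1$ with $j=2$ and
the bound on $R_2$ with $j=1$ are redundant, and Corollary~\ref{cor:strong}
is the achievability part of \cite[Theorem~6]{SFWSH}.

\subsection{The quantum Han--Kobayashi rate region}

In the strategy of Han and Kobayashi \cite{HK}, Sender~$i$ divides her
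message into a personal part carried by $U_i$ and a common part carried by
$W_i$. She transmits $X_i=f_i(U_i,W_i)$ letter by letter. The finite
variables $U_1,W_1,U_2,W_2$ are independent given $Q$. We state the region in
terms of the four partial rates.

\begin{corollary}
\label{cor:hk}
Let $\mathcal V_1=\{U_1,W_1,W_2\}$ and $\mathcal V_2=\{U_2,W_1,W_2\}$.
Suppose that nonnegative numbers $r_{U_1},r_{W_1},r_{U_2},r_{W_2}$ satisfy
\[
\sum_{V\in\mathcal S}r_V\leq
I(\mathcal S;B_j\,|\,\mathcal V_j\setminus\mathcal S,\,Q)
\]
for $j=1,2$ and all nonempty $\mathcal S\subseteq\mathcal V_j$. Then
$(r_{U_1}+r_{W_1},\,r_{U_2}+r_{W_2})$ is achievable.
\end{corollary}

\begin{proof}
Draw four codebooks as in Theorem~\ref{thm:k}. Receiver~1 uses the decoder
for the three-sender channel
\[
\rho_{q,u_1,w_1,w_2}=\sum_{u_2}p_{U_2|Q}(u_2|q)\,
\rho^{B_1}_{f_1(u_1,w_1),f_2(u_2,w_2)} .
\]
This decoder does not depend on the codebook of $U_2$, and averaging his true
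output over that codebook gives the output of the displayed channel. His
expected error therefore vanishes by Theorem~\ref{thm:k}. Receiver~2 is
treated symmetrically.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The decoder is built only from the leading eigenspaces of the output states.
The averaged states enter the analysis through the numbers in
\eqref{eq:limits}, so their typical projectors never have to be combined.
This is why a third sender brings no new difficulty.

Counting dimensions is efficient here because the spectra of long product
states are nearly flat on the exponential scale. For a single use of an
arbitrary channel it can be wasteful, and we do not recover the one-shot
hypothesis testing bounds of \cite{Sen18,Wilde26}. It would be interesting to
know whether a weighted form of Lemma~\ref{lem:avg} gives such bounds. Our
results also concern achievability only. We make no claim about the converse
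statements for interference channels in \cite{SFWSH}.

\appendix[Typical eigenvalues]

\begin{proof}[Proof of Lemma~\ref{lem:typ}]
Write $h=H(B|X)$ and fix $0<\gamma<|r-h|$. List the eigenvalues of $\rho_x$
as a distribution $p(y|x)$. The eigenvalues of $\rho_{x^n}$ are then the
products $p(y^n|x^n)=\prod_tp(y_t|x_t)$. Call an eigenvalue \emph{typical} if
it lies in $[2^{-n(h+\gamma)},2^{-n(h-\gamma)}]$, and let $\epsilon_n$ be the
expected sum of the atypical eigenvalues of $\rho_{X^n}$.

If the pairs $(X_t,Y_t)$ are i.i.d.\ with law $p_X(x)p(y|x)$, then
\[
\epsilon_n=\Pr\Bigl\{\Bigl|-\frac1n\sum_{t=1}^n\log p(Y_t|X_t)-h\Bigr|
>\gamma\Bigr\}.
\]
Each $-\log p(Y_t|X_t)$ has mean $h$, so $\epsilon_n\to0$ by the weak law of
large numbers.

Suppose $r>h$. There are at most $2^{n(h+\gamma)}$ typical eigenvalues, which
is at most $L_n$ for large $n$. Then
$\EE\kf{\rho_{X^n}}{L_n}\geq1-\epsilon_n$.

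Suppose $r<h$. Any $L_n$ typical eigenvalues sum to at most
$L_n2^{-n(h-\gamma)}$, so
\[
\EE\kf{\rho_{X^n}}{L_n}\leq\epsilon_n+L_n2^{-n(h-\gamma)}\to0.\qedhere
\]
\end{proof}

\end{document}
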